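\documentclass[10pt]{article}
\usepackage{latexsym,amsmath,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\val}{{\rm val}}
\def\mcF{\mathcal{F}}
\def\mcH{\mathcal{H}}
\def\mcO{\mathcal{O}}
\def\mcP{\mathcal{P}}
\def\mcQ{\mathcal{Q}}
\def\mcT{\mathcal{T}}

\title{Approximation thresholds for cluster editing with general capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how much harder cluster editing becomes when the clusters must obey capacity constraints.
Without constraints the problem admits a $(\frac 43 - 10^{-63})$-approximation.
With a uniform size bound the best published ratio is $1.7537 + \epsilon$, and with vertex-specific bounds the published guarantee violates the bounds.
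We consider every hereditary constraint for which one can efficiently find a feasible cluster with prescribed numbers of vertices from a constant number of classes.
This includes vertex-specific, weighted and multi-dimensional capacities, matroids, and clusters of several types.
We prove that the approximation threshold of this family of problems lies between $\frac 43$ and $\frac 75$.
The upper bound is a single $(\frac 75 + \epsilon)$-approximation algorithm that violates no constraint and whose analysis can be checked by hand.
The lower bound is an NP-hardness result, so capacities make cluster editing strictly harder to approximate unless ${\rm NP} \subseteq {\rm BPP}$.
For downsizing, that is, finding the feasible partition closest to a given partition, we show that the threshold is exactly $\frac 43$.
We also prove NP-hardness within $\frac 54 - \epsilon$ for a constant number of knapsack capacities.
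\end{abstract}

\section{Introduction}
In Cluster Editing, also called correlation clustering~\cite{BBC04}, each pair of vertices carries a positive or a negative sign.
One seeks a partition of the vertices that minimizes the number of positive pairs it separates plus the number of negative pairs it keeps together.

The capacitated variant allows at most $k$ vertices in a cluster.
Its approximation ratio went from $6$~\cite{PM15} to $5.37$~\cite{JCT24}, and recently to $1.7537 + \epsilon$ by Ma et al.~\cite{MCC26}.
Their algorithm rests on {\em downsizing}: the feasible partition closest to a given partition is obtained by cutting each cluster into pieces of size $k$ and a remainder.
That step is special to a uniform bound.
When each vertex has its own bound, the algorithm of Ji et al.~\cite{JXL19} has ratio $4$ and may exceed the bounds by a factor of $2$.

For the uncapacitated problem, Azizeddin and Kipouridis~\cite{AK27} have reached the ratio $\frac 43 - 10^{-63}$.
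It is therefore natural to ask whether capacities have a real price in approximability, and how large it can be.
We show that in general they do have a price, and that it is small.

\subsection{Our results}
We model capacities by a family $\mcF$ of feasible clusters that is closed under taking subsets.
We call $\mcF$ {\em quota-tractable} if, given a constant number of disjoint vertex classes,
one can efficiently find a feasible set with a prescribed number of vertices in each class, whenever there is one.
This condition concerns a single cluster and does not involve the signs.
It holds for vertex-specific capacities, a fixed number of polynomially bounded knapsack capacities, and matroids (Lemma~\ref{lem:examples}).

\begin{theorem}
\label{thm:main}
For every fixed $\epsilon > 0$, Cluster Editing under any quota-tractable constraint admits a randomized polynomial-time $(\frac 75 + \epsilon)$-approximation algorithm.
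\end{theorem}

The theorem improves the ratio of~\cite{MCC26}, and it improves the ratio of~\cite{JXL19} while removing the violation.
It also improves the ratio $1.92 + \epsilon$ for seeded correlation clustering~\cite{GS26}, where the constraint is a partition matroid.
The next theorem shows that $\frac 75$ is within five percent of the best possible ratio, and it settles the downsizing problem.

\begin{theorem}
\label{thm:threshold}
Let $\epsilon > 0$ be fixed.
\begin{enumerate}
\item[(a)] If the positive edges form disjoint cliques, the ratio in Theorem~\ref{thm:main} improves to $\frac 43 + \epsilon$.
\item[(b)] There is a quota-tractable constraint under which approximation within $\frac 43 - \epsilon$ is NP-hard, even when all edges are positive.
\end{enumerate}
\end{theorem}

The constraint in part (b) has two types of clusters, each with its own capacities on small groups of vertices.
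Together with~\cite{AK27}, part (b) separates this problem from the uncapacitated one, unless ${\rm NP} \subseteq {\rm BPP}$.
We prove two more lower bounds.

\begin{theorem}
\label{thm:further}
Let $\epsilon > 0$ be fixed.
\begin{enumerate}
\item[(a)] For some constant $d$, Cluster Editing with $d$ knapsack capacities is NP-hard to approximate within $\frac 54 - \epsilon$,
	even when all weights and capacities are bounded by a constant.
\item[(b)] Assuming the Small Set Expansion Hypothesis, approximation within $\frac 32 - \epsilon$ is NP-hard
	when the feasible clusters are the independent sets of a given bipartite graph.
\end{enumerate}
\end{theorem}

In part (b) a feasible set of maximum weight can be found in polynomial time.
Under that hypothesis, quota-tractability in Theorem~\ref{thm:main} thus cannot be replaced by linear optimization over $\mcF$.

We do not close the gap between $\frac 43$ and $\frac 75$ on general signed graphs, and our lower bounds do not apply to a single uniform size bound.

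\subsection{Related work}
The analysis of pivoting triangle by triangle is due to Ailon et al.~\cite{ACN08}.
Cohen-Addad et al.~\cite{CLN22} went below ratio $2$ by correlated rounding of the Sherali--Adams hierarchy.
Cao et al.~\cite{CCL24} introduced the cluster LP, analyzed its rounding with edge budgets and covariance matrices,
and proved hardness within $\frac {24}{23} - \epsilon$ under randomized reductions.
Our LP is theirs with one family of three-vertex Sherali--Adams inequalities added as soft constraints.

Garc\'ia-Soriano and Schohn~\cite{GS26} obtained the ratio $1.3865 + \epsilon$.
We adopt their division of dual separation into three cost regimes, their charging by explicit variances, and their suggestion to round by greedy removal of clusters.
Azizeddin and Kipouridis~\cite{AK27} derive further inequalities by moving vertices between fractional clusters, in a computer-assisted analysis.
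Our pruning step is a deletion-only form of that idea.
The pivot rules of~\cite{GS26,AK27,MCC26} all add vertices to a sampled cluster, which may destroy feasibility.
Our algorithm outputs only subsets of the clusters in the LP solution.

With arbitrary cannot-link pairs, the threshold is $2$ under the Unique Games Conjecture~\cite{AKV26,CX26}.
As Cao and Xu~\cite{CX26} point out, it follows that solvers for the cluster LP do not carry over to every restricted family of clusters.
We therefore prove the solvability of our LP directly.
Our reductions from Label Cover use the partition systems of Lund and Yannakakis~\cite{LY94} and Feige~\cite{Fei98},
much as Khot et al.~\cite{KLM08} use them for welfare maximization.

\subsection{Organization of the paper}
Section~2 gives the definitions and the LP, and Section~3 shows how to solve the LP.
Section~4 presents the rounding algorithm and proves Theorem~\ref{thm:main}.
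Sections~5 and~6 prove Theorems~\ref{thm:threshold} and~\ref{thm:further}, and Section~7 lists open questions.

\section{Preliminaries}
Let $G = (V, E^+ \cup E^-)$ be a complete signed graph on $n$ vertices.
We write $\sigma_{uv} = 1$ for a positive edge, $\sigma_{uv} = -1$ for a negative edge, and $\sigma(S)$ for the sum of the signs of the edges inside $S$.
The set $N[v]$ consists of $v$ and its positive neighbors, and $D_v = |N[v]|$.
We write $(x)_+ = \max\{x, 0\}$.

Let $e^-(S)$ count the negative edges inside $S$, let $e^+(S, S')$ count the positive edges between $S$ and $S'$, and let $c(S) = e^-(S) + \frac 12 e^+(S, V \setminus S)$.
The cost of a partition $\mcP$ is
\[
\cost(\mcP) = \sum_{S \in \mcP} c(S) = |E^+| - \sum_{S \in \mcP} \sigma(S).
\]
For two partitions, $\dist(\mcP, \mcQ)$ counts the pairs that are together in exactly one of them.

An instance also describes a family $\mcF$ of {\em feasible} sets, which contains all singletons and is closed under taking subsets.
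A partition is feasible if all its parts are, and $\OPT_\mcF$ is the least cost of a feasible partition.
A class of instances is {\em quota-tractable} if for every fixed $h$ the following task takes polynomial time:
given disjoint sets $V_1, \dots, V_h \subseteq V$ and integers $n_1, \dots, n_h$,
find a feasible $S \subseteq \bigcup_i V_i$ with $|S \cap V_i| = n_i$ for all $i$, or report that none exists.
Our algorithms always return a feasible partition, and they meet their cost guarantee with probability at least $1 - 2^{-n}$.

\begin{lemma}
\label{lem:examples}
The following constraints, with non-negative integer weights, are quota-tractable.
\begin{enumerate}
\item[(i)] $S$ is independent in a given matroid, and $w(S) \le k_v$ for every $v \in S$.
\item[(ii)] $w_j(S) \le k_j$ for $j = 1, \dots, d$, where $d$ is fixed and the weights are polynomially bounded.
\item[(iii)] $V$ is divided into blocks of bounded size, and $|S \cap Q| \le k_Q$ for given sets $Q$, each lying inside a block.
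\item[(iv)] $S$ satisfies at least one of polynomially many constraints of the above kinds.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), guess $k = \min_{v \in S} k_v$ and discard the vertices with $k_v < k$.
The quotas define a partition matroid, so weighted matroid intersection finds a lightest independent set that meets them.
For (ii) and (iii), process the vertices or the blocks by dynamic programming, keeping the $h$ counts and, in (ii), the $d$ loads.
For (iv), try each constraint.
\end{proof}

\subsection{The cluster linear program with triangle constraints}
The plain cluster LP is too weak for our purpose.
On a positive clique with $k + 1$ vertices and capacity $k$, it can put weight $1/k$ on every $k$-subset and pay $(k+1)/2$, while the optimum is $k$.
It misses the fact that at most one part of a partition contains two or more vertices of a given triple.

Let $\mcT$ be the set of triples whose three edges are positive, and let $D_\tau = \max_{v \in \tau} D_v$.
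A {\em cover} $z$ of $U \subseteq V$ gives weights $z_S \ge 0$ to the non-empty feasible subsets of $U$, with $\sum_{S \ni v} z_S = 1$ for all $v \in U$.
Define
\[
y_{uv} = \sum_{S \supseteq \{u,v\}} z_S, \qquad
\ell_{uv} = \begin{cases} 1 - y_{uv}, & uv \in E^+,\\ y_{uv}, & uv \in E^-,\end{cases} \qquad
\xi_\tau = \Big( \sum_{|S \cap \tau| \ge 2} z_S - 1 \Big)_+ .
\]
For a constant $K$, to be chosen in Section~4, the {\em value} of the cover is
\begin{equation}
\label{eq:val}
\val_U(z) = \sum_{uv \subseteq U} \ell_{uv} + K \sum_{\tau \in \mcT,\ \tau \subseteq U} \frac {\xi_\tau}{D_\tau}.
\end{equation}
The numbers $D_v$ and $D_\tau$ always refer to the whole graph $G$.
We penalize violations, instead of forbidding them, to keep the dual variables bounded.

\section{A near-optimal fractional solution}
Fix constants $0 < \delta < \frac 12$ and $K \ge 1$, and an optimal feasible partition $\mcO$.
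Uncovered weight can be given to singletons, so the minimum of $\val_V(z)$ equals $|E^+|$ minus the optimum of
\begin{equation}
\label{eq:primal}
\max \Big\{ \sum_{S \in \mcF} \sigma(S) z_S - K \sum_{\tau \in \mcT} \frac {\xi_\tau}{D_\tau} \ : \
\sum_{S \ni v} z_S \le 1 \ \ \forall v, \ \ \sum_{|S \cap \tau| \ge 2} z_S \le 1 + \xi_\tau \ \ \forall \tau, \ \ z, \xi \ge 0 \Big\}.
\end{equation}
The dual minimizes $\sum_v \pi_v + \sum_\tau \lambda_\tau$ over $\pi \ge 0$ and $0 \le \lambda_\tau \le K/D_\tau$, subject to
\[
f(S) := \sum_{v \in S} \pi_v - \sigma(S) + \sum_{|S \cap \tau| \ge 2} \lambda_\tau \ \ge \ 0 \qquad \forall S \in \mcF.
\]
Let $M = K + 1$.
A pair $uv$ lies in at most $D_u$ triples of $\mcT$.
Hence, for distinct $u, v \notin S$,
\begin{equation}
\label{eq:smooth}
|f(S + u + v) - f(S + u) - f(S + v) + f(S)| \le M, \qquad |f(S + v) - f(S) - \pi_v| \le M |S|,
\end{equation}
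where the second bound follows from the first by telescoping.

We use the weak regularity lemma in the following form.
It is obtained from the cut decompositions of two- and three-dimensional arrays, by taking the common refinement of the sets in the decompositions.

\begin{lemma}[Frieze and Kannan~\cite{FK99}]
\label{lem:fk}
For all $A, \eta > 0$ there is an $h$ with the following property.
Let $g$ be a multilinear polynomial in the indicator variables of $S \subseteq W$, having only quadratic and cubic terms,
with coefficients at most $A$ and $A/|W|$ in absolute value, respectively.
In randomized polynomial time one can divide $W$ into at most $h$ classes so that, with probability at least $\frac 12$,
any two sets $S, S'$ with equally many vertices in every class satisfy $|g(S) - g(S')| \le \eta |W|^2$.
\end{lemma}

\begin{lemma}
\label{lem:pricing}
Given $\pi$ and $\lambda$ in the above ranges, one can compute in polynomial time a list of feasible sets such that, with probability exponentially close to $1$,
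every $T \in \mcO$ has a listed set $S$ with $f(S) \le f(T) + \delta c(T)$.
\end{lemma}
\begin{proof}
Let $\gamma = \delta/(10M)$.
Fix $T \in \mcO$, and let $s = |T|$ and $c = c(T)$.
Below we guess $s$, a constant number of vertices and a constant number of quotas.
The list contains the empty set and the outcomes of all guesses.

Call $v$ {\em cheap} if $\pi_v \le 5Ms$.
Let $T_0$ be the set of cheap vertices of $T$, and let $j = |T \setminus T_0|$.
By Eq.~\eqref{eq:smooth}, $f(T_0) \le f(T) - 4Msj$.
We also use the identity $\sum_{v \in T} |N[v] \triangle T| = 2c$.

{\em Case 1: $c \ge s^2/\gamma$.}
Here $f(T) \ge -s^2/2 \ge -\gamma c$, so $S = \emptyset$ suffices.

{\em Case 2: $c \le \gamma s^2$.}
Guess $B = N[v]$ with $b := |B \triangle T| \le 2c/s$, so that $|B| \le 2s$.
Let $a_u = f(B + u) - f(B - u)$.
Changing one vertex at a time, Eq.~\eqref{eq:smooth} gives, for every $S$,
\[
\Big| f(S) - f(B) - \sum_{u \in S \setminus B} a_u + \sum_{u \in B \setminus S} a_u \Big| \le \frac M2 |S \triangle B|^2.
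\]
Cheap vertices have $|a_u| \le 7Ms$.
Classify them by membership in $B$ and by $\lfloor a_u/(\gamma s) \rfloor$, which gives a constant number of classes.
Find a feasible set $S$ of cheap vertices with the same class counts as $T_0$.
Then $|S \triangle B| = |T_0 \triangle B| \le b + j$, and so
\[
f(S) \le f(T_0) + \gamma s (b + j) + M (b + j)^2 \le f(T_0) + 3Msj + \gamma s b + 2Mb^2 \le f(T) + 10 M \gamma c.
\]

{\em Case 3: $\gamma s^2 < c < s^2/\gamma$.}
Making a vertex a singleton preserves feasibility, so the optimality of $\mcO$ gives $|N[v] \cap T| \ge s/2$ for all $v \in T$.
Let $r = \lceil \log_2 (3/\gamma^2) \rceil$, and let $B$ be the union of the sets $N[v]$ over $r$ independent uniform vertices of $T$.
The expectation of $|T \setminus B|$ is at most $2^{-r} s$, and that of $|B|$ is at most $r(s + 2c/s) \le 3rs/\gamma$.
By Markov's inequality we can guess $r$ vertices for which $|T \setminus B| \le \gamma^2 s$ and $|B| \le 9rs/\gamma$.

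Let $W$ be the set of cheap vertices $v \in B$ with $D_v \ge s/2$.
Then $T \cap W = T_0 \cap B$, so $f(T \cap W) \le f(T) + M \gamma^2 s^2$ by Eq.~\eqref{eq:smooth}.
On subsets of $W$, the quadratic coefficients of $f$ are at most $M$ and the cubic ones at most $4K/s$ in absolute value.
Apply Lemma~\ref{lem:fk} to this part of $f$ with error $\gamma^2 s^2$, and refine the classes by $\lfloor \pi_v/(\gamma^2 s) \rfloor$.
Their number is constant.
A feasible $S \subseteq W$ with the same class counts as $T \cap W$ satisfies
\[
f(S) \le f(T) + (M + 2) \gamma^2 s^2 \le f(T) + 10 M \gamma c.
\]
Repeating this case with independent runs of Lemma~\ref{lem:fk} makes the failure probability exponentially small.
\end{proof}

\begin{theorem}[Fractional solution]
\label{thm:lp}
In randomized polynomial time one can compute a cover $z$ of $V$, with support of polynomial size, such that $\val_V(z) \le (1 + 2\delta) \OPT_\mcF$.
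\end{theorem}
\begin{proof}
The case $\OPT_\mcF = 0$ is recognized by testing the positive components.
Otherwise guess the integer $\OPT_\mcF$, and run the ellipsoid method~\cite{GLS88} on the dual constraints together with
\[
\sum_v \pi_v + \sum_\tau \lambda_\tau \le |E^+| - (1 + 2\delta) \OPT_\mcF.
\]
Consider a query point that satisfies this inequality and the bounds on $\pi$ and $\lambda$.
Each $\lambda_\tau$ appears in $f(T)$ for at most one $T \in \mcO$, so $\sum_{T \in \mcO} f(T) \le -2\delta \OPT_\mcF$.
Hence some $T \in \mcO$ has $f(T) < -\delta c(T)$, and Lemma~\ref{lem:pricing} finds a feasible $S$ with $f(S) < 0$.

Every query is thus separated, and the polynomially many constraints found are jointly infeasible.
By duality, Eq.~\eqref{eq:primal} restricted to the corresponding sets has optimum at least $|E^+| - (1 + 2\delta) \OPT_\mcF$.
We solve this restricted LP and keep the best cover over all guesses, abandoning a guess when separation fails.
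\end{proof}

\section{A rounding algorithm}
A cover is {\em pruned} if $\sum_{u \in S - v} \sigma_{uv} \ge 0$ whenever $z_S > 0$ and $v \in S$.
If this fails for some $S$ and $v$, we add $z_S$ to the weights of $S - v$ and $\{v\}$, and set $z_S = 0$.
The first sum in Eq.~\eqref{eq:val} then decreases and no $\xi_\tau$ increases.
To {\em restrict} a cover to $U' \subseteq U$, we replace each $S$ by $S \cap U'$, which preserves $y$ and $\xi$ inside $U'$.
Both operations keep all sets feasible.
Pruning lowers the total size of the non-singleton sets in the support, and restriction does not raise it, so the total work is polynomial.

Let $\cost_U(S) = e^-(S) + e^+(S, U \setminus S)$, and let
\[
m_v = \sum_{S \ni v} z_S |S| = 1 + \sum_{u \in U - v} y_{uv}.
\]
Algorithm~\ref{alg:round} removes one cluster at a time and pays for it out of the budget $\rho \cdot \val_U(z)$.
In this section $\rho = \frac 75$.

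\begin{algorithm}[htbp]
\caption{Rounding a cover by pruning and greedy removal.\label{alg:round}}
\begin{algorithmic}[1]
\Require $G$, a cover $z$ of $V$, and constants $\rho, \delta, K$;
\Ensure a feasible partition $\mcH$.
\State $U \gets V$, \ $\mcH \gets \emptyset$;
\While {($U \ne \emptyset$)}
	\State prune $z$;
	\If {($m_v < \delta D_v$ for some $v \in U$)}
		\State $S \gets \{v\}$;\label{line:single}
	\Else
		\State choose $S$ with $z_S > 0$ maximizing $\rho \, (\val_U(z) - \val_{U \setminus S}(z)) - \cost_U(S)$;\label{line:greedy}
	\EndIf
	\State add $S$ to $\mcH$, set $U \gets U \setminus S$, and restrict $z$ to $U$;
\EndWhile
\State \textbf{return} $\mcH$.
\end{algorithmic}
\end{algorithm}

\subsection{The performance analysis}
The {\em surplus} of $S \subseteq U$ is
\[
R(S) = \rho \sum_{uv \subseteq U,\ \{u,v\} \cap S \ne \emptyset} \ell_{uv} - \cost_U(S).
\]

\begin{lemma}
\label{lem:step}There is an absolute constant $\Lambda \ge 1$ such that every pruned cover of $U$ satisfies
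\[
\sum_S z_S |S| R(S) \ge -\Lambda \sum_{\tau \in \mcT,\ \tau \subseteq U} \xi_\tau.
\]
\end{lemma}
\begin{proof}
We allow repeated vertices in a triple, treating $uu$ as a positive edge with $y_{uu} = 1$.
For $w, u, v \in U$, let $t = \sum_{S \supseteq \{w,u,v\}} z_S$ and
\[
F_{w;uv} = \begin{cases}
	(2 - 7y_{uv})(y_{wu} + y_{wv} - t) + 5t, & uv \mbox{ positive},\\
	7y_{uv} (y_{wu} + y_{wv} - t) - 5t, & uv \mbox{ negative}.
	\end{cases}
\]
Draw $S \ni w$ with probability $z_S$.
It meets $\{u, v\}$ with probability $y_{wu} + y_{wv} - t$, and contains both vertices with probability $t$.
Thus $F_{w;uv}$ is five times the expected contribution of $uv$ to $R(S)$, and $F_{w;uu} = 0$.
Summing over ordered triples,
\begin{equation}
\label{eq:sumF}
10 \sum_S z_S |S| R(S) = \sum_{w,u,v} F_{w;uv}.
\end{equation}

We subtract two charges with non-negative totals.
Let $\psi(x) = \sqrt 3 \min\{1, 4x^2\}$, and give each edge $e$ the three numbers
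\[
(\phi_e, \psi_e, \omega_e) = \begin{cases}
	(2, \ \psi(1 - y_e), \ 0), & e \mbox{ positive},\\
	(-1, \ 0, \ (3 - 4y_e)_+), & e \mbox{ negative}.
	\end{cases}
\]
Define
\[
A_{w;uv} = (\phi_{wu} \phi_{wv} + \psi_{wu} \psi_{wv})(t - y_{wu} y_{wv}), \qquad
B_{w;uv} = (\omega_{wu} \sigma_{wv} + \omega_{wv} \sigma_{wu}) \, t.
\]
For fixed $w$, the sum $\sum_{u,v} A_{w;uv}$ is the variance of $\sum_{u \in S} \phi_{wu}$ plus the variance of $\sum_{u \in S} \psi_{wu}$, so it is non-negative.
Since the cover is pruned, we also have
\[
\sum_{u,v} B_{w;uv} = 2 \sum_{S \ni w} z_S \Big( \sum_{u \in S} \omega_{wu} \Big) \Big( \sum_{v \in S} \sigma_{wv} \Big) \ge 0.
\]

For a triple, let $\Gamma$ be the sum of $F - A - B$ over the three choices of the first vertex.
Let $y_1, y_2, y_3$ be the values of its three edges, and let
\[
p_i = y_i - t \ge 0, \qquad q = 1 - t - p_1 - p_2 - p_3.
\]
Lemmas~\ref{lem:ppp}--\ref{lem:neg} below show that $\Gamma \ge 0$, except possibly when all three edges are positive and $q < 0$.
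A triple with a repeated vertex has $q = 0$, so an exceptional triple is some $\tau \in \mcT$ with $q = -\xi_\tau$.

For such a triple, divide $(t, p_1, p_2, p_3)$ by $1 + \xi_\tau$.
This moves the point by $\xi_\tau$ in $\ell_1$-distance to a point with $q = 0$, where $\Gamma \ge 0$.
On the compact convex set of possible values, $\Gamma$ is a fixed Lipschitz function of $(t, p_1, p_2, p_3)$.
Hence $\Gamma \ge -\Lambda \xi_\tau$ for an absolute constant $\Lambda$.
The right side of Eq.~\eqref{eq:sumF} is therefore at least $-2\Lambda \sum_\tau \xi_\tau$, which proves the lemma.
\end{proof}

\subsection{Triangle validation}
\begin{lemma}
\label{lem:ppp}
For three positive edges, $\Gamma \ge 0$ whenever $t, p_1, p_2, p_3, q$ are non-negative with sum $1$.
\end{lemma}
\begin{proof}
Let $P = p_1 + p_2 + p_3$, $e_2 = p_1p_2 + p_2p_3 + p_3p_1$ and $x_i = 1 - y_i$.
For $\{i, j, k\} = \{1, 2, 3\}$, let $C_i = t - y_j y_k = t(q + p_i) - p_j p_k$.
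Expanding gives
\begin{equation}
\label{eq:expand}
\sum_i x_i (t + p_j + p_k) = 3qt + 2P(q + t) + P^2 + \sum_i p_i^2, \qquad \sum_i C_i = 3qt + tP - e_2.
\end{equation}
The three $F$-terms add up to $7 \sum_i x_i (t + p_j + p_k) - 10P$.
Using $P = P(q + t + P)$, we obtain
\[
\Gamma = 9qt + 4qP + 4 \sum_i p_i^2 - 2e_2 - \sum_i \psi(x_j) \psi(x_k) C_i.
\]
The numbers $\Delta_i = 2p_i - p_j - p_k$ have sum zero, so
$2 (\sum_i p_i^2 - e_2) = \frac 13 \sum_i \Delta_i^2 \ge \frac 12 \sum_i (\Delta_i)_+^2$.
It therefore suffices to prove, for each $i$, that
\[
\Psi C_i \le H := 3qt + 4qp_i + 2p_i^2 + \tfrac 12 (\Delta_i)_+^2, \qquad \mbox{where } \Psi = \psi(x_j) \psi(x_k) \le 3.
\]

We may assume $C_i > 0$.
Let $r = q + p_i$, $s = x_j + x_k$ and $u = x_j x_k$.
Then $C_i = r - u$ and
\[
H = 2r^2 + 3tq - 2q^2 + \tfrac 12 (4r - s - 2q)_+^2.
\]
With $r, s, t$ held fixed, this expression is concave in $q \in [0, r]$.
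Hence $H \ge \min\{3tr, H_0\}$, where $H_0 = 2r^2 + \frac 12 (4r - s)_+^2$.
Since $C_i \le tr$, it remains to show $\Psi (r - u) \le H_0$.

Let $\bar s$ and $\bar u$ be the sum and the product of $\min\{x_j, \frac 12\}$ and $\min\{x_k, \frac 12\}$.
Then $\Psi = 48 \bar u^2$, $\bar u \le \frac 14$ and $\bar s \le 2 \bar u + \frac 12$.
If $\bar u \le \frac 16$, then $\Psi (r - u) \le 8u(r - u) \le 2r^2 \le H_0$.
Otherwise both minima exceed $\frac 13$.
In that range $24u - 3s$ increases with $x_j$ and $x_k$, so
\[
24u - 3s \ge 24 \bar u - 3 \bar s \ge 18 \bar u - \tfrac 32 = \Psi + \tfrac 32 (8 \bar u - 1)(1 - 4 \bar u) \ge \Psi.
\]
By the AM--GM and Cauchy--Schwarz inequalities,
\[
\Psi (r - u) \le 24 \Big( u - \frac s8 \Big) (r - u) \le 6 \Big( r - \frac s8 \Big)^2
\le 6 \Big( \frac r2 + \frac {(4r - s)_+}8 \Big)^2 \le 6 \Big( \frac 18 + \frac 1{32} \Big) H_0 \le H_0.
\]
This proves the lemma.
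\end{proof}

\begin{lemma}
\label{lem:ppm}
Every triple with exactly two positive edges has $\Gamma \ge 0$.
\end{lemma}
\begin{proof}
Let $a, b$ be the $y$-values of the positive edges and $c$ that of the negative edge.
Let $s = a + b$ and $\Psi = \psi(1 - a) \psi(1 - b) \le 3$.
The three kinds of terms add up to
\begin{gather*}
\textstyle \sum F = 2s + 4c + t - 14ab + 7t(s - c), \\
\textstyle \sum A = -4ab + 2cs + \Psi (t - ab), \qquad \sum B = 2t (3 - 4c)_+.
\end{gather*}
Hence
\[
\Gamma = 2s - 10ab + t(5s - 1) - \Psi (t - ab) + \theta, \qquad \theta = (c - t)(4 - 2s) + t \min\{c, 6 - 7c\}.
\]
Let $\alpha = a - t$, $\beta = b - t$ and $r = 1 - t - \alpha - \beta$.
These numbers are non-negative, the last by the coverage equality at the common vertex of the positive edges.
Substituting $t - ab = tr - \alpha \beta$ and $s = 1 + t - r$ gives
\begin{equation}
\label{eq:ppm}
\Gamma = 2(\alpha + \beta)(1 - t) - (10 - \Psi) \alpha \beta + (3 - \Psi) tr + 3t^2 + \theta.
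\end{equation}

We have $4 - 2s \ge 2(1 - t)$, and $\theta$ is concave in $c \in [t, 1]$.
Thus $\theta \ge \min\{t^2, \ t(6 - 7t), \ 2(1 - t)^2 - t\}$.
This minimum equals $t^2$ for $t \le \frac 37$, and it is always at least $-2t^2$.
The last three terms of Eq.~\eqref{eq:ppm} therefore total at least $\kappa t^2$, where $\kappa = 4$ if $t \le \frac 37$ and $\kappa = 1$ otherwise.

With $\beta, t, \Psi$ held fixed, the resulting lower bound is linear in $\alpha$ and non-negative at $\alpha = 0$.
So we may replace $\alpha$ by its upper bound $1 - t - \beta = 1 - b$.
Then $\Psi \ge \psi(\alpha) \psi(\beta)$, because $1 - a \ge \beta$.
It remains to prove that
\begin{equation}
\label{eq:two}
2(\alpha + \beta)^2 - 10 \alpha \beta + \kappa t^2 + \psi(\alpha) \psi(\beta) \alpha \beta \ge 0 \qquad \mbox{when } \alpha + \beta + t = 1.
\end{equation}
If $t > \frac 37$, this follows from $2(\alpha + \beta)^2 \ge 8 \alpha \beta$ and $2 \alpha \beta \le \frac 8{49} < t^2$.
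Otherwise the left side of Eq.~\eqref{eq:two} is
\[
6\alpha^2 + 6\beta^2 + 2 \alpha \beta - 8(\alpha + \beta) + 4 + \psi(\alpha) \psi(\beta) \alpha \beta,
\]
and by symmetry we assume $\alpha \ge \beta$.

If $\alpha \le \frac 12$, the last term is $48 (\alpha \beta)^3$.
For $m \ge 0$ we have $48m^3 - 5m \ge -\frac {5\sqrt 5}{18} > -\frac 58$.
The expression is thus at least
$6\alpha^2 + 6\beta^2 + 7 \alpha \beta - 8(\alpha + \beta) + \frac {27}8$.
This convex quadratic has minimum $\frac 1{152}$, attained at $\alpha = \beta = \frac 8{19}$.

If $\alpha > \frac 12$, the last term is $12 \alpha \beta^3 \ge \alpha (4\beta - \frac 89)$, by the tangent at $\beta = \frac 13$.
The expression is thus at least
$6\alpha^2 + 6\beta^2 + 6 \alpha \beta - \frac {80}9 \alpha - 8\beta + 4$.
This convex quadratic has minimum $\frac 4{729}$, attained at $(\alpha, \beta) = (\frac {44}{81}, \frac {32}{81})$.
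\end{proof}

\begin{lemma}
\label{lem:neg}
Every triple with at most one positive edge has $\Gamma \ge 0$.
\end{lemma}
\begin{proof}
Suppose there is one positive edge, of value $a$, and the negative edges have values $b$ and $c$.
The $B$-terms cancel.
Since $b, c \ge t$,
\[
\Gamma = 2(1 - a)(b + c) - 4t + 7at + 7(b - t)(c - t) + 8bc - 7t^2 \ge 3at + t^2 \ge 0.
\]
If all three edges are negative, then $y_j + y_k - t \ge t$ gives
\[
\Gamma = \sum_i \big( 7y_i (y_j + y_k - t) - 6t + y_j y_k + 2t(3 - 4y_i)_+ \big) \ge y_1 (y_2 - t) + y_2 (y_3 - t) + y_3 (y_1 - t) \ge 0.
\]
This proves the lemma.
\end{proof}

\subsection{The resulting approximation guarantee}
\begin{theorem}[Rounding]
\label{thm:round}
With $K = \Lambda/\delta$, Algorithm~\ref{alg:round} returns in polynomial time a feasible partition $\mcH$ such that
$(1 - 2\delta) \cost(\mcH) \le \rho \cdot \val_V(z)$.
\end{theorem}
\begin{proof}
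Suppose Line~\ref{line:greedy} is executed.
Then each $\tau \subseteq U$ satisfies
\[
\sum_{S \cap \tau \ne \emptyset} z_S |S| \ge \max_{v \in \tau} m_v \ge \delta D_\tau.
\]
The quantity being maximized is $R(S) + \rho K \sum_{\tau \cap S \ne \emptyset} \xi_\tau / D_\tau$.
By Lemma~\ref{lem:step}, its sum with weights $z_S |S|$ is at least $(\rho K \delta - \Lambda) \sum_\tau \xi_\tau \ge 0$.
So the chosen set costs no more than the decrease of the budget.

Suppose Line~\ref{line:single} is executed.
The cost exceeds the decrease of the budget by at most $\sum_{u \in U - v} y_{uv} = m_v - 1 \le \delta (D_v - 1)$.
Since $v$ is a singleton of $\mcH$, all its $D_v - 1$ positive edges in $G$ are errors of $\mcH$.
These excesses therefore total at most $2\delta \cost(\mcH)$.

Pruning never increases the budget, and the bound follows by summing over the iterations.
\end{proof}

Theorems~\ref{thm:lp} and~\ref{thm:round} give the ratio $\rho (1 + 2\delta)/(1 - 2\delta)$.
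Choosing $\delta$ small enough proves Theorem~\ref{thm:main}.

\section{A tight downsizing theorem}
Given a partition $\mcP$, the downsizing problem asks for a feasible $\mcQ$ that minimizes $\dist(\mcP, \mcQ)$.
This is Cluster Editing on the graph whose positive edges are the pairs that are together in $\mcP$.

\subsection{The upper bound}
Splitting a cluster along the parts of $\mcP$ keeps it feasible and does not increase the cost.
We may therefore treat each part separately, and assume that all edges are positive.

Lemma~\ref{lem:step} then holds with $\rho = \frac 43$.
In its proof, take
\[
F_{w;uv} = (1 - 4y_{uv})(y_{wu} + y_{wv} - t) + 3t, \qquad A_{w;uv} = 2(t - y_{wu} y_{wv}), \qquad B_{w;uv} = 0.
\]
Now $F_{w;uv}$ is three times the expected contribution of $uv$ to the surplus.
The three $F$-terms of a triple add up to $4 \sum_i x_i (t + p_j + p_k) - 6P$.
By Eq.~\eqref{eq:expand},
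\[
\Gamma = 6qt + 2qP + (p_1 - p_2)^2 + (p_2 - p_3)^2 + (p_3 - p_1)^2,
\]
which is non-negative when $q \ge 0$.
The rest of that proof, and the proof of Theorem~\ref{thm:round}, are unchanged.
This proves Theorem~\ref{thm:threshold}(a).

As in~\cite{MCC26}, the triangle inequality turns this into a statement about arbitrary signed graphs.

\begin{corollary}
Under any quota-tractable constraint, a partition $\mcP$ can be converted in randomized polynomial time into a feasible partition $\mcQ$ with
$\cost(\mcQ) \le (\frac 43 + \epsilon) \OPT_\mcF + (\frac 73 + \epsilon) \cost(\mcP)$.
\end{corollary}
\begin{proof}
Compute $\mcQ$ with $\dist(\mcP, \mcQ) \le (\frac 43 + \epsilon) \dist(\mcP, \mcO)$.
Then use $\cost(\mcQ) \le \cost(\mcP) + \dist(\mcP, \mcQ)$ and $\dist(\mcP, \mcO) \le \cost(\mcP) + \OPT_\mcF$.
\end{proof}

\subsection{The lower bound}\label{sec:lower}
A Label Cover instance consists of a bipartite graph $(X, Y, E)$, alphabets $\Sigma_X$ and $\Sigma_Y$, and maps $h_e : \Sigma_X \to \Sigma_Y$.
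An edge $e = xy$ is satisfied if $h_e$ maps the label of $x$ to the label of $y$.
For every $\eta > 0$ it is NP-hard to distinguish {\em yes-instances}, in which some labeling satisfies all edges,
from {\em no-instances}, in which every labeling satisfies at most $\eta |E|$ edges.
This holds with degrees and alphabet sizes bounded by a function of $\eta$~\cite{Raz98,Fei98}.

Let $\Omega = E \times \{0, 1\}^{\Sigma_Y}$ and $n = |\Omega|$.
For $w \in X \cup Y$, the {\em block} $\Omega_w$ consists of the pairs $(e, g)$ with $e$ incident to $w$.
Its {\em options}, one for each label, are
\[
\Omega_{x,a} = \{(e, g) \in \Omega_x : g(h_e(a)) = 1\}, \qquad \Omega_{y,b} = \{(e, g) \in \Omega_y : g(b) = 0\},
\]
for $x \in X$ and $y \in Y$, respectively.
A {\em left set} is a subset of $\Omega$ whose intersection with each $\Omega_x$, $x \in X$, lies in some option of that block.
A {\em right set} is defined in the same way using $Y$.

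\begin{lemma}
\label{lem:lc}
In a yes-instance, $\Omega$ is the disjoint union of a left set and a right set, each of size $n/2$.
In a no-instance, any $j$ sets, each left or right, cover at most $(1 - 2^{-j} + j^2 \eta) n$ elements.
\end{lemma}
\begin{proof}
The options of a satisfying labeling give the first claim.
For the second, each of the $j$ sets determines a labeling of $X$ or of $Y$.
On all but $j^2 \eta |E|$ edges, no pair formed by one labeling of each side satisfies the edge.
For such an edge $e$, the element $(e, g)$ is uncovered whenever $g$ takes prescribed values on at most $j$ coordinates, and these prescriptions are consistent.
So at least a $2^{-j}$ fraction of the elements of $e$ is uncovered.
\end{proof}

Call $Q \subseteq \Omega_w$ an {\em obstruction} of $w$ if it is a minimal set contained in no option of $\Omega_w$.
The left sets are exactly the sets $S$ with $|S \cap Q| \le |Q| - 1$ for all obstructions $Q$ of vertices in $X$, and likewise for the right sets.
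Let $\mcF$ consist of the left sets and the right sets.
It contains all singletons, and it is quota-tractable by Lemma~\ref{lem:examples}(iii) and (iv).
Let $G$ be the graph on $\Omega$ with all edges positive.

In a yes-instance, $\OPT_\mcF \le n^2/4$.

For a no-instance, fix $\zeta > 0$, let $J = \lceil \log_2 (1/\zeta) \rceil$ and take $\eta = \zeta/J^2$.
Let a feasible partition have parts of sizes $s_1 n \ge s_2 n \ge \cdots$, padded with zeros.
Then $s_1 + \dots + s_j \le 1 - 2^{-j} + \zeta$ for all $j$, by Lemma~\ref{lem:lc} when $j \le J$ and trivially otherwise.
Summation by parts gives
\[
\sum_i s_i^2 = \sum_j (s_j - s_{j+1})(s_1 + \dots + s_j) \le \sum_i 2^{-i} s_i + \zeta \le \frac 12 \sum_i s_i^2 + \frac 16 + \zeta.
\]
Hence $\sum_i s_i^2 \le \frac 13 + 2\zeta$, and the cost is $\frac {n^2}2 (1 - \sum_i s_i^2) \ge (\frac 13 - \zeta) n^2$.

The two cases differ by a factor of at least $\frac 43 - 4\zeta$.
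This proves Theorem~\ref{thm:threshold}(b).

\section{Two further lower bounds}
\subsection{A constant number of capacities}
We keep the notation of Section~\ref{sec:lower}.
Let $\Delta$ bound the block sizes, and let $N \ge 8\Delta$ be a large constant.
The vertices are the elements of $\Omega$, together with a {\em core} $Z_w$ of $N$ new vertices for each $w \in X \cup Y$.
Edges inside $Z_w$, and edges between $Z_w$ and $\Omega_w$, are positive.
All other edges are negative.

The first capacity is $|S| \le N + \Delta$.
For each $w$ and each obstruction $Q$ of $w$, we also want to enforce
\begin{equation}
\label{eq:knap}
|S \cap Z_w| + N |S \cap Q| \le N |Q|,
\end{equation}
which says that a cluster meeting $Z_w$ does not contain $Q$.
Say that two such inequalities {\em conflict} if some set $Z_{w'} \cup \Omega_{w'}$ meets both their supports.
Each inequality conflicts with a bounded number of others.
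So we can divide them into a constant number of groups, each free of conflicts and having a common value of $|Q|$.

Each group gives one knapsack capacity: the sum of its left sides must be at most $N |Q|$.
These capacities imply Eq.~\eqref{eq:knap}, and all singletons satisfy them.
So does the union of $Z_w$ with any subset of an option of $\Omega_w$,
because this set satisfies Eq.~\eqref{eq:knap} and meets at most one support in each group.

In a yes-instance, we can therefore attach every element of $\Omega$ to one of its two cores.
The cost is at most $nN + n\Delta$.

Consider a feasible partition in a no-instance.
Let $C_w$ be a cluster containing the most vertices of $Z_w$, and let $\lambda_w = |Z_w \setminus C_w|$.
At least $N \lambda_w / 2 \ge 4 \Delta \lambda_w$ edges inside $Z_w$ are cut.
Call $w$ {\em intact} if $|Z_w \cap C_w| > (N + \Delta)/2$.
\begin{itemize}
\item If $w$ is intact, at most $N |\Omega_w \cap C_w| + \Delta \lambda_w$ edges between $Z_w$ and $\Omega_w$ are kept.
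\item Otherwise $\lambda_w \ge N/4$, and at most $\Delta N \le 4 \Delta \lambda_w$ such edges are kept.
\end{itemize}
There are $2nN$ positive edges between the cores and $\Omega$, so the cost is at least
\[
2nN - N \sum_{w \text{ intact}} |\Omega_w \cap C_w|.
\]
By the first capacity, distinct intact vertices have distinct clusters, so the sets in this sum are disjoint.
By Eq.~\eqref{eq:knap}, each lies in an option of its block.
Together they are thus covered by one left set and one right set.
By Lemma~\ref{lem:lc}, the cost is at least $(\frac 54 - 4\eta) nN$.
Taking $\eta$ small and then $N$ large proves Theorem~\ref{thm:further}(a).

\subsection{Linear optimization does not suffice}
Manurangsi~\cite{Man18} proved the following under the Small Set Expansion Hypothesis.
For every $\eta > 0$ it is NP-hard to distinguish two kinds of hypergraphs with $m$ hyperedges.
In the first kind, some bisection of the vertices has at least $(\frac 12 - \eta) m$ hyperedges inside each half.
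In the second kind, every set of at most half the vertices contains at most $\eta m$ hyperedges.
By repeating hyperedges we may assume $m \ge 1/\eta$.

Let $V$ consist of four copies of the set of hyperedges, two on the left and two on the right.
An edge of $G$ is positive exactly when it joins different copies, so $|E^+| = 6m^2$.
A left vertex and a right vertex may not share a cluster if their hyperedges intersect.
The feasible clusters are thus the independent sets of a bipartite graph.

For the first kind, take $a = \lceil (\frac 12 - \eta) m \rceil$ hyperedges inside each half.
Cluster the left copies from each half with the right copies from the other half, and leave the remaining vertices as singletons.
Each of the two large clusters has $\sigma(S) = 6a^2 - 4 \binom a2 \ge 4a^2$.
The cost is therefore at most $(4 + 8\eta) m^2$.

For the second kind, let $S$ be feasible.
Its left and right hyperedges cover disjoint vertex sets, so $S$ has at most $2\eta m$ vertices on one of the two sides.
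A side with $a_1$ and $a_2$ vertices in its two copies contributes
$a_1 a_2 - \binom {a_1}2 - \binom {a_2}2 \le (a_1 + a_2)/2$ to $\sigma(S)$.
Hence $\sigma(S) \le (2\eta m + \frac 12) |S|$, and every feasible partition costs at least $(6 - 10\eta) m^2$.
Taking $\eta$ small proves Theorem~\ref{thm:further}(b).

\section{Conclusion}
For quota-tractable capacities, the approximation threshold of Cluster Editing lies between $\frac 43$ and $\frac 75$, and that of downsizing equals $\frac 43$.
The algorithm needs two additions to the cluster LP framework.
Soft triangle constraints remove the gap caused by oversized cliques, and pruning controls the negative edges without enlarging any cluster.

We conjecture that the threshold is $\frac 43$ on all signed graphs.
It also remains open whether a single uniform size bound already makes the problem harder than the uncapacitated one,
and whether $\frac 54$ is the right constant for a fixed number of knapsack capacities.

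\begin{thebibliography}{99}
\bibitem{ACN08} N.~Ailon, M.~Charikar, and A.~Newman. Aggregating inconsistent information: ranking and clustering. {\em J. ACM}, 55(5), 2008.
\bibitem{AK27} S.~Azizeddin and E.~Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.
\bibitem{AKV26} S.~Azizeddin, E.~Kipouridis, and N.~Varma. Constrained correlation clustering: towards optimality. arXiv:2608.05700.
\bibitem{BBC04} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. {\em Machine Learning}, 56:89--113, 2004.
\bibitem{CCL24} N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl. Understanding the cluster linear program for correlation clustering. In {\em STOC}, 2024.
\bibitem{CX26} Y.~Cao and Y.~Xu. Optimal approximation for constrained correlation clustering via repulsion. arXiv:2611.04784.
\bibitem{CLN22} V.~Cohen-Addad, E.~Lee, and A.~Newman. Correlation clustering with Sherali--Adams. In {\em FOCS}, 2022.
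\bibitem{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover. {\em J. ACM}, 45:634--652, 1998.
\bibitem{FK99} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. {\em Combinatorica}, 19:175--220, 1999.
\bibitem{GS26} D.~Garc\'ia-Soriano and A.~Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.
\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{JCT24} S.~Ji, Y.~Cheng, J.~Tan, and Z.~Zhao. An improved approximation algorithm for the capacitated correlation clustering problem. {\em Int. J. Found. Comput. Sci.}, 2024.
\bibitem{JXL19} S.~Ji, D.~Xu, M.~Li, and Y.~Wang. Approximation algorithm for the correlation clustering problem with non-uniform hard constrained cluster sizes. In {\em AAIM}, 2019.
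\bibitem{KLM08} S.~Khot, R.~Lipton, E.~Markakis, and A.~Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. {\em Algorithmica}, 52:3--18, 2008.
\bibitem{LY94} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. {\em J. ACM}, 41:960--981, 1994.
\bibitem{MCC26} C.~Ma, G.~Chen, Y.~Chen, G.~Lin, J.~Ma, and L.~Wang. Improved approximation algorithms for capacitated cluster editing. arXiv:2611.05916.
\bibitem{Man18} P.~Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. {\em Algorithms}, 11(1):10, 2018.
\bibitem{PM15} G.~J. Puleo and O.~Milenkovic. Correlation clustering with constrained cluster sizes and extended weights bounds. {\em SIAM J. Optim.}, 25:1857--1872, 2015.
\bibitem{Raz98} R.~Raz. A parallel repetition theorem. {\em SIAM J. Comput.}, 27:763--803, 1998.
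\end{thebibliography}

\end{document}
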